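\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem*{AoneA}{Assumption 1.A}
\newtheorem*{AtwoA}{Assumption 2.A}
\newtheorem*{AtwoB}{Assumption 2.B}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\ep}{\epsilon}
\newcommand{\bep}{\bm{\epsilon}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\bOmega}{\bm{\Omega}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\tgamma}{\tilde{\gamma}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
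\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A short derivation of the HEGY limit distributions under periodic variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quarterly series may have seasonal unit roots while its short-run dynamics change from quarter to quarter. Zou and Politis found the asymptotic null distributions of the augmented HEGY statistics in this setting. This paper gives a shorter proof of their theorem. The HEGY regressors are written as complex partial sums, so that the sample moments in the regression are quadratic forms in the noise, and one variance inequality controls them. The inequality shows that the cross-moments of a regressor with the different lags are, up to a known phase and a deterministic shift, the same random variable. The Yule--Walker equations then cancel the shifts. The argument treats all frequencies together and quotes no theorem on convergence to stochastic integrals. It also needs less than the original proof: the noise may be a vector moving average of infinite order, and the lag order may diverge at any rate $o(T^{1/2})$. The limit theorem for the unaugmented test follows by taking no lags.
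\end{abstract}

\section{Introduction}

Seasonal unit roots are usually tested with the HEGY regression of \cite{hegy}. Serial correlation in the noise is either absorbed by lagged dependent variables, which gives the augmented test, or left in the error, which gives the unaugmented test of \cite{bf}. For the non-seasonal Dickey--Fuller test, a growing number $k$ of lags was justified by \cite{sd} under ARMA noise, by \cite{cp} under linear noise with $k=o(T^{1/2})$, and by \cite{pp} under conditions on the spectral density. The theory of \cite{cp} was carried over to the HEGY test by \cite{dot}.

The noise in seasonal data can also vary periodically. Periodic variances are studied in \cite{bt}. Zou and Politis \cite{zp} let the whole autocovariance structure be periodic. Their main limit theorem, Theorem 3.1 of \cite{zp}, says that the augmented $t$-statistics for the roots $1$ and $-1$ keep their Dickey--Fuller limits, while the limits of the $F$-statistics involve nuisance parameters. This theorem is the basis of their bootstrap tests.

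The difficulty is that a regression with constant coefficients cannot whiten periodic noise, so its error is not a martingale difference however many lags are used. The proof in \cite{zp}, the only one we know, follows \cite{sd}. It approximates the inverse of the whole $(k+4)$-dimensional moment matrix at rate $o_p(k^{-1/2})$, and it takes exponential decay of the autoregressive coefficients from the ARMA representation of \cite{osborn}. It then evaluates the scores frequency by frequency, through Beveridge--Nelson decompositions and identities for the filter matrices. Convergence to stochastic integrals is imported from \cite{cw,dd}, and the orthogonality of the regressors from \cite{bt}.

Can the theorem be proved without analyzing the regression error? This paper shows that it can. For a fourth root of unity $\omega$, let $G_j(\omega)$ be the sample cross-moment of the regressor at frequency $\omega$ with the $j$th lag of the noise. The proof rests on the expansion
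\begin{equation}\label{key}
G_j(\omega)=\bar\omega^{\,j}Q(\omega)+\mu_j(\omega)+o_p(1)\qquad\text{uniformly in }0\le j\le k,
\end{equation}
in which $Q(\omega)$ does not depend on $j$ and $\mu_j(\omega)$ is not random. To obtain \eqref{key}, we only have to count the terms in which two quadratic forms differ. Partialling out the lags applies an autoregressive filter to the index $j$. The filter multiplies $Q(\omega)$ by a constant and annihilates $\mu_j(\omega)$. A similar count gives the limit of $Q(\omega)$.

The individual tools have earlier sources. Variance inequalities like our Lemma \ref{le:var} are due to Yaskov \cite{yaskov}, whose conditions are stated for scalar sequences; we include a short proof for the vector innovations needed here. Partialling out the lags is the approach of \cite{cp,dot}, and Lemma \ref{le:ar} is a version of the consistency argument of \cite{berk}. Modulated partial sums appear in \cite{cw}. Approximation by finitely many blocks is used in \cite{cw,dd} and, for quadratic forms, in \cite{nt}. Lemma \ref{le:fac} is the classical Kolmogorov--Szeg\H{o} factorization. Our contribution is the expansion \eqref{key} under periodic variation, and the short proof that these tools yield once it is available.

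Section 2 gives the model and the assumptions. Section 3 states the theorem for the augmented test, and Section 4 states its counterpart for the unaugmented test. Section 5 concludes. The proofs are in the Appendix.

\section{Periodically varying time series}

The data are $Y_1,\dots,Y_n$ with $n=4T$, and $L$ is the lag operator. The model of \cite{zp} is $\alpha_s(L)Y_{4t+s}=V_{4t+s}$, $s=-3,\dots,0$, where each $\alpha_s$ is a polynomial of degree at most four with $\alpha_s(0)=1$. The hypothesis $H_0^{1,2,3,4}$ says that every $\alpha_s$ vanishes at $1$, $-1$, and $\pm i$. With the initial values of \cite{zp}, it reads
\begin{equation}\label{null}
(1-L^4)Y_\tau=V_\tau\quad(\tau\ge1),\qquad Y_{-3}=\dots=Y_0=0.
\end{equation}
For $t\in\mathbb Z$, let $\bV_t=(V_{4t-3},\dots,V_{4t})'$ and $\bep_t=(\ep_{4t-3},\dots,\ep_{4t})'$. The assumptions carry the same labels as in \cite{zp}.

\begin{AoneA}
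$\bV_t=\sum_{j\ge0}\bTheta_j\bep_{t-j}$ with $\sum_j j\|\bTheta_j\|<\infty$. The matrix $\bTheta(z)=\sum_j\bTheta_jz^j$ is invertible for $|z|\le1$, and $\bTheta_0$ is unit lower triangular. The process $\{\bep_t\}$ is white noise with mean zero and nonsingular diagonal covariance matrix $\bOmega$.
\end{AoneA}

Assumption 1.B of \cite{zp} is the special case in which $\{\bV_t\}$ is a causal and invertible VARMA process. Nonsingularity of $\bOmega$ is implicit in \cite{zp}, which uses a positive spectral density and divides by the constants $\lambda_j$ defined below. The innovations satisfy one of two dependence conditions.

\begin{AtwoA}
$\{\bep_t\}$ is a fourth-order stationary martingale difference sequence, and $\sup_{u,v,u',v'}\sum_{h\in\mathbb Z}|\Cov(\ep_u\ep_v,\ep_{u'-h}\ep_{v'-h})|<\infty$.
\end{AtwoA}

\begin{AtwoB}
$\{\bep_t\}$ is strictly stationary and strong mixing, with coefficients $a(h)$. For some $\delta>0$, $E\|\bep_t\|^{4+\delta}<\infty$ and $\sum_{h\ge1}h\,a(h)^{\delta/(4+\delta)}<\infty$.
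\end{AtwoB}

The HEGY regressors are
\begin{equation}\label{regressors}
\begin{aligned}
Y_{1,\tau}&=(1+L)(1+L^2)Y_\tau,& Y_{2,\tau}&=-(1-L)(1+L^2)Y_\tau,\\
Y_{3,\tau}&=-L(1-L^2)Y_\tau,& Y_{4,\tau}&=-(1-L^2)Y_\tau.
\end{aligned}
\end{equation}
A regression with constant coefficients sees the seasonally averaged autocovariance
\[
\tgamma(h)=\frac14\sum_{\tau=1}^{4}E[V_\tau V_{\tau-h}].
\]
By periodicity, $\tgamma$ is even, and the average of $E[V_{\tau-h}V_{\tau-j}]$ over any four consecutive values of $\tau$ is $\tgamma(h-j)$.

\section{Augmented HEGY test}

\subsection{Test statistics}

The augmented test is based on the ordinary least squares (OLS) regression
\begin{equation}\label{reg}
(1-L^4)Y_\tau=\sum_{j=1}^4\hat\pi_jY_{j,\tau-1}+\sum_{j=1}^k\hat\phi_j(1-L^4)Y_{\tau-j}+\hat\zeta_\tau,\qquad \tau=k+1,\dots,n.
\end{equation}
Let $t_j^A$ be the $t$-statistic of $\hat\pi_j$. Let $F^A_{\cB}$ be the $F$-statistic of $(\hat\pi_j)_{j\in\cB}$, where throughout $\cB$ is one of $\{1,2\}$, $\{3,4\}$, $\{1,3,4\}$, $\{2,3,4\}$, and $\{1,2,3,4\}$.

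\subsection{Augmented HEGY test under model misspecification}

Let $\bc_1=(1,1,1,1)'$, $\bc_2=(1,-1,1,-1)'$, $\bc_3=(0,-1,0,1)'$, and $\bc_4=(-1,0,1,0)'$. With $\bW$ a standard Brownian motion in $\mathbb R^4$, set
\[
\lambda_j=\sqrt{\bc_j'\bTheta(1)\bOmega\bTheta(1)'\bc_j/4},\qquad W_j=\bc_j'\bTheta(1)\bOmega^{1/2}\bW/(2\lambda_j).
\]
Each $\lambda_j$ is positive, and each $W_j$ is a standard Brownian motion. With all integrals taken over $[0,1]$, define
\begin{align*}
I_j&=\lambda_j^2\int W_j\,dW_j,&\eta_j&=\lambda_j^2\int W_j^2\,dr\qquad(j=1,2),\\
I_3&=\lambda_3^2\int W_3\,dW_3+\lambda_4^2\int W_4\,dW_4,&\eta_3&=\frac12\int(\lambda_3^2W_3^2+\lambda_4^2W_4^2)\,dr,\\
I_4&=\lambda_3\lambda_4\Big(\int W_3\,dW_4-\int W_4\,dW_3\Big),&\eta_4&=\eta_3.
\end{align*}

\begin{Theo}\label{th:aug}
Let Assumption 1.A and either Assumption 2.A or Assumption 2.B hold. Suppose that $k\to\infty$ and $k=o(T^{1/2})$ as $T\to\infty$. Under $H_0^{1,2,3,4}$, jointly,
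\[
t_j^A\Rightarrow\xi_j\quad(j=1,2),\qquad F^A_{\cB}\Rightarrow\frac1{|\cB|}\sum_{j\in\cB}\xi_j^2,
\]
where
\[
\xi_j=\frac{I_j}{\lambda_j\sqrt{\eta_j}}=\frac{\int W_j\,dW_j}{\sqrt{\int W_j^2\,dr}}\quad(j=1,2),\qquad
\xi_j=\frac{I_j}{\sqrt{(\lambda_3^2+\lambda_4^2)\,\eta_3}}\quad(j=3,4).
\]
\end{Theo}

\begin{Remark}
Theorem \ref{th:aug} contains Theorem 3.1 of \cite{zp}. That theorem has the same limits, but it requires VARMA noise, $k=o(T^{1/3})$, and a polynomial lower bound on $k$.
\end{Remark}

\begin{Remark}
The proof also gives the limit of $(t_3^A,t_4^A)$. By \eqref{rotation}, it is $(\xi_3,\xi_4)$ rotated through a fixed angle, the phase of the autoregressive filter at $-i$. The angle does not appear in the theorem because each $\cB$ contains both of $3$ and $4$ or neither.
\end{Remark}

\section{Unaugmented HEGY test}

The unaugmented test uses \eqref{reg} with $k=0$. Denote its estimators and statistics by $\hat\pi_j^U$, $t_j^U$, and $F^U_{\cB}$. Define real numbers $\Gamma^{(1)},\dots,\Gamma^{(4)}$ by
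\[
\Gamma^{(1)}=\sum_{h\ge1}\tgamma(h),\qquad\Gamma^{(2)}=\sum_{h\ge1}(-1)^h\tgamma(h),\qquad\Gamma^{(3)}+i\Gamma^{(4)}=\sum_{h\ge1}(-i)^h\tgamma(h).
\]
The lemmas behind Theorem \ref{th:aug} also give Theorem 4.1 of \cite{zp}.

\begin{Theo}\label{th:unaug}
Let Assumption 1.A and either Assumption 2.A or Assumption 2.B hold. Under $H_0^{1,2,3,4}$, jointly for $j=1,\dots,4$ and all $\cB$,
\[
4T\hat\pi_j^U\Rightarrow\frac{I_j+\Gamma^{(j)}}{\eta_j},\qquad
t_j^U\Rightarrow\mathcal D_j\equiv\frac{I_j+\Gamma^{(j)}}{\sqrt{\tgamma(0)\eta_j}},\qquad
F^U_{\cB}\Rightarrow\frac1{|\cB|}\sum_{j\in\cB}\mathcal D_j^2.
\]
\end{Theo}

\section{Conclusion}

The null distributions of both HEGY tests under periodic variation follow from the expansion \eqref{key}. Without lags, the shift $\mu_0(\omega)$ survives as the constants $\Gamma^{(j)}$. With a growing number of lags, the shifts cancel, and the gain of the filter supplies the normalization in $\xi_j$. This paper concerns these limit theorems only; it does not treat the consistency of the bootstrap procedures of \cite{zp}.

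\appendix
\section*{Appendix}

Appendix A computes the sample moments and proves Theorem \ref{th:unaug}. Appendix B adds the lags and proves Theorem \ref{th:aug}. Throughout, \eqref{null}, Assumption 1.A, and either Assumption 2.A or Assumption 2.B hold. The lag order satisfies $k=o(n^{1/2})$, with $k=0$ allowed in Appendix A.

The letters $\omega,\nu$ range over $\{1,-1,i,-i\}$, and $C$ is a constant that depends only on the law of the noise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A prime denotes transposition without conjugation, and $\Var X=E|X-EX|^2$. We quote the following standard results.

\begin{itemize}
\item[(R1)] \emph{Schur's test.} If the absolute row and column sums of a matrix are at most $C$, so is its operator norm.
\item[(R2)] \emph{Burkholder's inequality} \cite[Theorem 2.10]{hh}, combined with Minkowski's. Martingale differences satisfy $\|\sum x_t\|_4^2\le C\sum\|x_t\|_4^2$.
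\item[(R3)] \emph{Davydov's inequality} \cite[Corollary A.2]{hh}. If $P$ and $P'$ are measurable with respect to $\sigma$-fields with mixing coefficient $a$, and $1/p+1/q<1$, then $|\Cov(P,P')|\le8a^{1-1/p-1/q}\|P\|_p\|P'\|_q$.
\item[(R4)] \emph{Invariance principles.} White noise with nonsingular covariance $\bOmega$ satisfies $T^{-1/2}\sum_{t\le rT}\bep_t\Rightarrow\bOmega^{1/2}\bW(r)$ in each of two cases. In the first \cite[Theorem 7.1.4]{ek}, it is a martingale difference sequence with $E\max_{t\le T}\|\bep_t\|=o(T^{1/2})$ and $T^{-1}\sum_{t\le T}\bep_t\bep_t'\pto\bOmega$. In the second \cite[Corollary 2.2]{pd}, it is stationary and strong mixing, with a finite moment of order $\beta>2$ and $\sum_h a(h)^{1-2/\beta}<\infty$.
\item[(R5)] \emph{Approximation} \cite[Theorem 3.2]{bill}. If $X_{m,n}\Rightarrow X_m$ as $n\to\infty$, $X_m\Rightarrow X$ as $m\to\infty$, and $\lim_m\limsup_nE\|X_{m,n}-X'_n\|=0$, then $X'_n\Rightarrow X$.
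\end{itemize}

Assumption 2.A gives the first case of (R4): bounded fourth moments yield $E\max_{t\le T}\|\bep_t\|\le CT^{1/4}$, and the covariance condition makes the sample covariance converge in $L^2$. Assumption 2.B gives the second case with $\beta=4+\delta$.

\section{Proof of Theorem \ref{th:unaug}}

\begin{Lemma}\label{le:var}
For every finitely supported complex array $(w_{uv})$,
\[
\Var\Big(\sum_{u,v}w_{uv}V_uV_v\Big)\le C\sum_{u,v}|w_{uv}|^2.
\]
\end{Lemma}

\begin{proof}
We may take $\bm w=(w_{uv})$ real. Write $V_u=\sum_v\theta_{uv}\ep_v$. The matrix $\bm\theta=(\theta_{uv})$ is bounded on $\ell^2$ by (R1). The form in $V$ with matrix $\bm w$ is the form in $\ep$ with matrix $\bm\theta'\bm w\bm\theta$. The latter matrix is absolutely summable, so this form is the $L^2$ limit of its finite truncations. Since $\|\bm\theta'\bm w\bm\theta\|_F\le\|\bm\theta\|^2\|\bm w\|_F$, it suffices to prove the lemma with $\ep$ in place of $V$.

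Under Assumption 2.A, split the form according to the seasons of its two factors. This gives sixteen sums $\sum_{s,t}w_{st}x_sy_t$, in which $x_t$ and $y_t$ are fixed coordinates of $\bep_t$. The variables $y_t\sum_{s<t}w_{st}x_s$ are martingale differences. By the Cauchy--Schwarz inequality and (R2), the part with $s<t$ has variance at most
\[
\sum_t\|y_t\|_4^2\,\Big\|\sum_{s<t}w_{st}x_s\Big\|_4^2\le C\sum_{s,t}w_{st}^2.
\]
The part with $s>t$ is symmetric. For the part with $s=t$, apply (R1) to the covariance matrix of $(x_ty_t)_t$, whose absolute row sums are bounded by assumption.

Under Assumption 2.B, by (R1) it suffices to bound $\sum_{u',v'}|\Cov(\ep_u\ep_v,\ep_{u'}\ep_{v'})|$ uniformly in $u$ and $v$. Distinct $\ep$'s are uncorrelated. So, apart from the at most two terms with $\{u',v'\}=\{u,v\}$, this covariance is the fourth cumulant $\kappa$ of the four variables.

Let $r=\max(|u'-u|,|v'-u|)$. The terms with $r<12$ have a bounded sum. For $r\ge12$, sort the four indices. Two neighbors differ by at least $r/3$, so their years differ by at least $\lfloor r/12\rfloor$. Let $P$ and $P'$ be the products of the variables on the two sides of this gap. Pairs that straddle the gap are uncorrelated, so $\kappa=\Cov(P,P')$. By (R3) with $1/p+1/q=4/(4+\delta)$, and H\"older's inequality,
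\[
|\kappa|\le C\,a(\lfloor r/12\rfloor)^{\delta/(4+\delta)}.
\]
Each $r$ arises from $8r$ pairs $(u',v')$, so the sum is bounded by Assumption 2.B.
\end{proof}

Let $\rho(h)=\max_\tau|E[V_\tau V_{\tau-h}]|$. Since $E[\bV_t\bV_{t-h}']=\sum_j\bTheta_{j+h}\bOmega\bTheta_j'$ for $h\ge0$, Assumption 1.A gives
\begin{equation}\label{rho}
\sum_{h\in\mathbb Z}(1+|h|)\rho(h)<\infty.
\end{equation}
Define
\[
S_\tau(\omega)=\sum_{u=1}^\tau\omega^uV_u,\qquad Z_\tau(\omega)=\omega^{-\tau}S_{\tau-1}(\omega).
\]
By \eqref{null} the sum telescopes, and $Z_\tau(\omega)=\sum_{h=1}^4\omega^{-h}Y_{\tau-h}$. Comparing with \eqref{regressors},
\begin{equation}\label{Z}
Z_\tau(1)=Y_{1,\tau-1},\qquad Z_\tau(-1)=Y_{2,\tau-1},\qquad Z_\tau(\pm i)=Y_{3,\tau-1}\pm iY_{4,\tau-1}.
\end{equation}
Let $\bX$ be the matrix with rows $(Y_{1,\tau-1},\dots,Y_{4,\tau-1})$, $k<\tau\le n$. The sample moments in \eqref{reg} are $\bX'\bX$ and, for $0\le h,j\le k$,
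\[
\hat\Sigma_{hj}=\frac1n\sum_{\tau=k+1}^nV_{\tau-h}V_{\tau-j},\qquad G_j(\omega)=\frac1n\sum_{\tau=k+1}^nZ_\tau(\omega)V_{\tau-j}.
\]
Finally, let
\[
Q(\omega)=\frac1n\sum_{1\le u<v\le n}\omega^{u-v}\big(V_uV_v-E[V_uV_v]\big),\qquad
\mu_j(\omega)=\sum_{h\ge1}\bar\omega^{\,h}\tgamma(h-j).
\]

\begin{Lemma}\label{le:mom}
\begin{itemize}
\item[(a)] $E|\hat\Sigma_{hj}-\tgamma(h-j)|^2\le C/n$ for $0\le h,j\le k$, once $k^2\le n$.
\item[(b)] $\max_{0\le j\le k}|G_j(\omega)-\bar\omega^{\,j}Q(\omega)-\mu_j(\omega)|\pto0$.
\item[(c)] $\big(Q(1),Q(-1),Q(i),n^{-2}\bX'\bX\big)\Rightarrow\big(I_1,I_2,I_3+iI_4,\diag(\eta_1,\dots,\eta_4)\big)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) The variance is at most $C/n$ by Lemma \ref{le:var}. A sum over all $1\le\tau\le n$ would have mean exactly $n\tgamma(h-j)$, so the bias is at most $Ck/n$.

(b) Substituting $v=\tau-j$ gives
\[
\omega^jG_j(\omega)=\frac1n\sum_{k-j<v\le n-j}\ \sum_{1\le u<v+j}\omega^{u-v}V_uV_v.
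\]
Compared with the index set of $Q(\omega)$, this sum omits $k$ values of $v$ and adds $j$ values of $u$ for each remaining $v$. The two index sets therefore differ in at most $2kn$ pairs, and Lemma \ref{le:var} gives $\Var(G_j(\omega)-\bar\omega^{\,j}Q(\omega))\le Ck/n$. Next,
\[
EG_j(\omega)=\frac1n\sum_{h\ge1}\bar\omega^{\,h}\sum_{\max(k,h)<\tau\le n}E[V_{\tau-h}V_{\tau-j}].
\]
Extending the inner sum to $1\le\tau\le n$ adds at most $k+h$ terms and turns the right side into $\mu_j(\omega)$. By \eqref{rho},
\[
|EG_j(\omega)-\mu_j(\omega)|\le\frac1n\sum_{h\ge1}(k+h)\rho(h-j)\le\frac{C(k+1)}n.
\]
Summing over $j$, the expected square of the maximum is at most $C(k+1)^2/n\to0$.

(c) Let $\bd(z)=(z,z^2,z^3,z^4)'$ and $B_\omega=\frac12\bd(\omega)'\bTheta(1)\bOmega^{1/2}\bW$. Then
\begin{equation}\label{d}
\bd(1)=\bc_1,\qquad\bd(-1)=-\bc_2,\qquad\bd(\pm i)=\bc_3\mp i\bc_4,
\end{equation}
so $B_1=\lambda_1W_1$, $B_{-1}=-\lambda_2W_2$, and $B_{\pm i}=\lambda_3W_3\mp i\lambda_4W_4$. Put $D(\omega,\nu)=n^{-2}\sum_{\tau=k+1}^nZ_\tau(\omega)\overline{Z_\tau(\nu)}$. By \eqref{Z}, taking real and imaginary parts, it suffices to show that jointly
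\begin{equation}\label{limit}
Q(\omega)\Rightarrow\int B_\omega\,d\bar B_\omega,\qquad D(\omega,\nu)\Rightarrow1\{\omega=\nu\}\int|B_\omega|^2\,dr.
\end{equation}

Fix $m$ and take $T\ge m$. Cut the sample at the points $n_l=4\lfloor lT/m\rfloor$, $0\le l\le m$, into $m$ blocks of whole years, each of length at most $2n/m$. Let $s_l(\omega)=n^{-1/2}S_{n_l}(\omega)$. We have $S_{4N}(\omega)=\bd(\omega)'\sum_{t=1}^N\bV_t$ and, as in \cite{ps},
\[
\sum_{t=1}^N\big(\bV_t-\bTheta(1)\bep_t\big)=\sum_{j\ge1}\bTheta_j\sum_{t=1}^N(\bep_{t-j}-\bep_t).
\]
The inner sum reduces to at most $2j$ uncorrelated terms, so the right side is bounded in $L^2$ uniformly in $N$. By (R4), $s_l(\omega)\Rightarrow B_\omega(l/m)$ jointly in $l$ and $\omega$. Now define
\[
Q_m(\omega)=\sum_{l<m}s_l(\omega)\,\overline{s_{l+1}(\omega)-s_l(\omega)},\qquad
D_m(\omega,\nu)=1\{\omega=\nu\}\sum_{l<m}|s_l(\omega)|^2\,\frac{n_{l+1}-n_l}{n}.
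\]
As $n\to\infty$, these converge jointly in distribution to the left-endpoint Riemann sums of the integrals in \eqref{limit}. As $m\to\infty$, those sums converge in probability to the integrals. By (R5), it remains to bound $Q-Q_m$ and $D-D_m$.

The quantity $Q_m(\omega)$ is the sum of $n^{-1}\omega^{u-v}V_uV_v$ over the pairs $u<v$ that lie in different blocks. At most $mh$ of these pairs have $v-u=h$, so $|EQ_m|\le Cm/n$ by \eqref{rho}. At most $2n^2/m$ pairs lie within a block, so $\Var(Q-Q_m)\le C/m$ by Lemma \ref{le:var}. Hence
\[
E|Q-Q_m|\le C(m^{-1/2}+m/n).
\]

The summands of $D(\omega,\nu)$ are $(\bar\omega\nu)^\tau S_{\tau-1}(\omega)\overline{S_{\tau-1}(\nu)}$. Add those with $1\le\tau\le k$, and replace $S_{\tau-1}$ by $S_{n_l}$ for $n_l<\tau\le n_{l+1}$. The result is exactly $D_m(\omega,\nu)$, because $(\bar\omega\nu)^\tau$ sums to zero over each year when $\omega\ne\nu$. By \eqref{rho}, $E|S_v(\omega)-S_u(\omega)|^2\le C|v-u|$. The Cauchy--Schwarz inequality then gives
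\[
E|D-D_m|\le C(m^{-1/2}+k/n).\qedhere
\]
\end{proof}

Both theorems use the same OLS formulas. Let $\bm y=(V_{k+1},\dots,V_n)'$. Let $\bM$ be the projection onto the orthogonal complement of the $k$ lag regressors, which is the identity when $k=0$. Put
\[
\bH=n^{-2}\bX'\bM\bX,\qquad\bg=n^{-1}\bX'\bM\bm y,\qquad\hat\sigma_0^2=n^{-1}\bm y'\bM\bm y.
\]
By partitioned regression, the statistics of \eqref{reg} are given by
\begin{gather*}
n\hat{\bm\pi}=\bH^{-1}\bg,\qquad\hat\sigma^2=\frac{n\hat\sigma_0^2-\bg'\bH^{-1}\bg}{n-2k-4},\\
t_j=\frac{n\hat\pi_j}{\hat\sigma\sqrt{(\bH^{-1})_{jj}}},\qquad
F_{\cB}=\frac{n^2\,\hat{\bm\pi}_{\cB}'[(\bH^{-1})_{\cB\cB}]^{-1}\hat{\bm\pi}_{\cB}}{|\cB|\,\hat\sigma^2}.
\end{gather*}
Suppose that $(\bH,\bg)\Rightarrow(\diag(\eta_1,\dots,\eta_4),\bg^*)$ and that $\hat\sigma_0^2\pto\sigma_*^2$, a positive constant. Since each $\eta_j$ is almost surely positive, continuous mapping gives, jointly,
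\begin{equation}\label{ols}
n\hat\pi_j\Rightarrow\frac{g_j^*}{\eta_j},\qquad t_j\Rightarrow t_j^*\equiv\frac{g_j^*}{\sigma_*\sqrt{\eta_j}},\qquad F_{\cB}\Rightarrow\frac1{|\cB|}\sum_{j\in\cB}(t_j^*)^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:unaug}]
When $k=0$, we have $\bH=n^{-2}\bX'\bX$, $\hat\sigma_0^2=\hat\Sigma_{00}$, and $(g_1,g_2,g_3+ig_4)=(G_0(1),G_0(-1),G_0(i))$. By Lemma \ref{le:mom}, \eqref{ols} holds with $\sigma_*^2=\tgamma(0)$ and $g_j^*=I_j+\Gamma^{(j)}$.
\end{proof}

\section{Proof of Theorem \ref{th:aug}}

From now on $k\to\infty$. For $|z|=1$, let $f(z)=\sum_{h\in\mathbb Z}\tgamma(h)z^h$. Grouping the terms by season and year,
\[
4f(z)=\sum_{u,v=1}^4\sum_{h\in\mathbb Z}E[V_uV_{v-4h}]\,z^{u-v+4h}=\bd(z)'\bTheta(z^4)\,\bOmega\,\bTheta(\bar z^4)'\bd(\bar z).
\]
Hence $f$ is strictly positive by Assumption 1.A, and \eqref{d} gives
\begin{equation}\label{f}
f(1)=\lambda_1^2,\qquad f(-1)=\lambda_2^2,\qquad f(\pm i)=\lambda_3^2+\lambda_4^2.
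\end{equation}

\begin{Lemma}\label{le:fac}
There are $\sigma>0$ and $\psi(z)=\sum_{j\ge0}\psi_jz^j$, with real coefficients, $\psi_0=1$, and $\sum_jj^2\psi_j^2<\infty$, such that $\psi(\pm1)>0$, $|\psi|^2f=\sigma^2$ on the unit circle, and
\begin{equation}\label{yw}
\sum_{j\ge0}\tgamma(h-j)\psi_j=\sigma^2\,1\{h=0\}\qquad(h\ge0).
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{rho}, $\log f$ is a continuously differentiable, real, even function of the angle. So $\log f(z)=b_0+q(z)+q(\bar z)$, where $q(z)=\sum_{h\ge1}b_hz^h$ has real coefficients and $\sum h^2b_h^2<\infty$. In particular, $\sum|b_h|<\infty$. Take $\psi=e^{-q}$ and $\sigma^2=e^{b_0}$. Then $\psi_0=1$, $\psi(\pm1)>0$, and $|\psi|^2f=\sigma^2$.

As a function of the angle, $q$ is absolutely continuous with a square-integrable derivative. By the chain rule, so is $\psi$, and Parseval's identity gives $\sum j^2\psi_j^2<\infty$. Finally, $f(z)\psi(z)=\sigma^2e^{q(\bar z)}$ has constant term $\sigma^2$ and no positive powers of $z$. This is \eqref{yw}.
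\end{proof}

Note that $\sum_j|\psi_j|<\infty$. Regress $V_\tau$ on its $k$ lags alone, and write the residuals, which are the entries of $\bM\bm y$, as $\sum_{j=0}^k\hat\psi_jV_{\tau-j}$ with $\hat\psi_0=1$. Let $\hat\bSigma=(\hat\Sigma_{hj})_{0\le h,j\le k}$.

\begin{Lemma}\label{le:ar}
$\|\hat\bSigma^{-1}\|=O_p(1)$, $\hat\sigma_0^2\pto\sigma^2$, and $\sum_{j=0}^k|\hat\psi_j-\psi_j|\pto0$.
\end{Lemma}

\begin{proof}
The eigenvalues of the Toeplitz matrix $\bSigma=(\tgamma(h-j))_{0\le h,j\le k}$ are at least $\min f>0$. By Lemma \ref{le:mom}(a), $\|\hat\bSigma-\bSigma\|_F=O_p(k/\sqrt n)=o_p(1)$. This proves the first claim.

Let $\bpsi=(\psi_0,\dots,\psi_k)'$, $\hat\bpsi=(\hat\psi_0,\dots,\hat\psi_k)'$, and $\bm e=(1,0,\dots,0)'$. Applying Lemma \ref{le:mom}(a) column by column gives the first bound below, and \eqref{yw} with (R1) gives the second:
\[
E\|(\hat\bSigma-\bSigma)\bpsi\|\le C\sqrt{k/n}\,\sum_j|\psi_j|,\qquad
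\|\bSigma\bpsi-\sigma^2\bm e\|\le C\Big(\sum_{j>k}\psi_j^2\Big)^{1/2}\le\frac Ck.
\]
Both bounds are $o(k^{-1/2})$, so $\|\bpsi-\sigma^2\hat\bSigma^{-1}\bm e\|=o_p(k^{-1/2})$. The normal equations read $\hat\bSigma\hat\bpsi=\hat\sigma_0^2\bm e$. Hence, by the Cauchy--Schwarz inequality,
\[
\sum_{j=0}^k\Big|\psi_j-\frac{\sigma^2}{\hat\sigma_0^2}\hat\psi_j\Big|\pto0.
\]
The term $j=0$ gives the second claim, and the third then follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:aug}]
Since $|\mu_j(\omega)|\le\sum_h|\tgamma(h)|$, Lemma \ref{le:mom}(b) and (c) give $\max_{j\le k}|G_j(\omega)|=O_p(1)$.

First consider $\bH$. Let $\bm U$ be the matrix of the $k$ lag regressors, and let $\bm K=n^{-1}\bm U'\bX$. The $4k$ entries of $\bm K$ are real or imaginary parts of the $G_j(\omega)$. The matrix $n^{-1}\bm U'\bm U$ is a principal submatrix of $\hat\bSigma$, so its inverse is $O_p(1)$ by Lemma \ref{le:ar}. Therefore
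\[
n^{-2}\bX'\bX-\bH=n^{-1}\bm K'(n^{-1}\bm U'\bm U)^{-1}\bm K=O_p(k/n).
\]

Next consider $\bg$. By \eqref{Z}, the numbers $g_1$, $g_2$, and $g_3+ig_4$ are the values of $\sum_{j=0}^k\hat\psi_jG_j(\omega)$ at $\omega=1,-1,i$. By Lemma \ref{le:ar} and Lemma \ref{le:mom}(b),
\begin{align*}
\sum_{j=0}^k\hat\psi_jG_j(\omega)&=\sum_{j=0}^\infty\psi_j\big(\bar\omega^{\,j}Q(\omega)+\mu_j(\omega)\big)+o_p(1)\\
&=\psi(\bar\omega)Q(\omega)+\sum_{h\ge1}\bar\omega^{\,h}\sum_{j\ge0}\tgamma(h-j)\psi_j+o_p(1).
\end{align*}
The double sum converges absolutely, and it vanishes by \eqref{yw}.

By Lemma \ref{le:mom}(c) and Lemma \ref{le:ar}, \eqref{ols} thus holds with $\sigma_*=\sigma$ and
\[
g_1^*=\psi(1)I_1,\qquad g_2^*=\psi(-1)I_2,\qquad g_3^*+ig_4^*=\psi(-i)(I_3+iI_4).
\]
Lemma \ref{le:fac} and \eqref{f} give $\psi(1)=\sigma/\lambda_1$, $\psi(-1)=\sigma/\lambda_2$, and $|\psi(-i)|=\sigma/\sqrt{\lambda_3^2+\lambda_4^2}$. Consequently,
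\begin{equation}\label{rotation}
t_1^*=\xi_1,\qquad t_2^*=\xi_2,\qquad t_3^*+it_4^*=\frac{\psi(-i)}{|\psi(-i)|}\,(\xi_3+i\xi_4).
\end{equation}
In particular, $(t_3^*)^2+(t_4^*)^2=\xi_3^2+\xi_4^2$. Each $\cB$ contains both of $3$ and $4$ or neither, so \eqref{ols} gives the stated limits of the $F$-statistics.
\end{proof}

\end{document}
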